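# Tuning the Block LASSO to a Prescribed Sparsity: a Sharp Conditioning Threshold for PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Block LASSO is a convex relaxation of Mixed Sparse Coding with one regularization parameter per column. To compute dictionary-based low-rank approximations, Cohen (2021) adjusts these parameters heuristically until every column has between $k$ and $k+\tau$ nonzeros, and suggests that a homotopy method could replace this heuristic. This work determines how far that step can be improved in the worst case. Suppose that the dictionary and the mixing matrix have full column rank. Then suitable parameters always exist, up to ties that affect a null set of data. For fixed $k\ge2$ and $\tau\ge0$, the complexity of finding them changes at
$$\kappa^*(k,\tau)=\frac{\sqrt{k+\tau+1}+\sqrt{\tau+2}}{\sqrt{k-1}}.$$
If the product of the two condition numbers is bounded by a constant below $\kappa^*$, a thresholding iteration finds the parameters in polynomial time. For every bound above $\kappa^*$, the problem is PPAD-complete, even with the identity dictionary. The rank grows in this construction. If instead $k$ and the dictionary are part of the input, the problem is PPAD-complete for every fixed mixing matrix with two non-orthogonal columns, in particular at rank two.

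## 1 Introduction

A Dictionary-based Low-Rank Approximation (DLRA) represents a data matrix $Y$ as $DXB^T$, where the dictionary $D$ is known and the columns of $X$ are $k$-sparse. Estimating $X$ for a fixed mixing matrix $B$ is called Mixed Sparse Coding (MSC). Cohen (2021) compares several heuristics for this NP-hard problem and retains the following one.

**Definition 1 (Block LASSO).** Given $Y\in\mathbb R^{n\times m}$, $D\in\mathbb R^{n\times d}$, a full column rank matrix $B\in\mathbb R^{m\times r}$ and $\lambda\in\mathbb R_+^r$, solve
$$\min_{X\in\mathbb R^{d\times r}}\ \tfrac12\|Y-DXB^T\|_F^2+\sum_{i=1}^r\lambda_i\|X_i\|_1. \tag{1}$$

Let $U=U(X)=D^T(Y-DXB^T)B$. A matrix $X$ solves (1) if and only if, for all $j$ and $i$,
$$|U_{ji}|\le\lambda_i,\qquad\text{and}\qquad U_{ji}=\lambda_i\operatorname{sign}(X_{ji})\ \text{ when }X_{ji}\neq0. \tag{2}$$
Call atom $j$ *tight* in column $i$ if $|U_{ji}|=\lambda_i$. Every selected atom is tight. To use (1) for MSC, one must choose $\lambda$ so that each column selects the right number of atoms.

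**Definition 2 (Sparsity Tuning).** Let $k\ge1$, $\tau\ge0$ and $d>k+\tau$. Let $X$ solve (1) with parameters $\lambda$.

- The pair $(\lambda,X)$ is *strictly tuned* if $k\le\|X_i\|_0\le k+\tau$ for all $i$.
- It is *tuned* if every column has at most $k+\tau$ nonzeros and at least $k$ tight atoms.

Sparsity Tuning is the problem of computing a tuned pair from rational $Y,D,B$.

Strictly tuned pairs are tuned. The weaker notion is needed because of ties: if $D=I$, $r=1$ and $Y$ is constant, all atoms enter the solution together. Proposition 2 shows that ties are exceptional and are not the source of the lower bounds.

### 1.1 Motivations

Strict tuning is the exit condition of the inner loop of AO-DLRA, the alternating algorithm of Cohen (2021, Algorithm 3). That loop changes the parameters multiplicatively and has no termination guarantee. Section 4.1.1 of the same paper proposes adapting homotopy methods to avoid it.

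This raises two questions: can the exit condition be met, and can it be met efficiently? For $r=1$, bisection suffices. For $r>1$, changing one parameter alters the supports of the other columns. Since (1) is convex, the NP-hardness of MSC answers neither question.

### 1.2 Contributions

The first contribution is an existence result. A tuned pair exists whenever any $k+\tau$ atoms are linearly independent, and finding one reduces to a problem in PPAD.

The second and main contribution is the exact conditioning threshold $\kappa^*(k,\tau)$, for every fixed $k\ge2$ and $\tau\ge0$ and for dictionaries of full column rank (Theorem 1). It can be read as the tolerance that a user must accept. Under a fixed bound $\operatorname{cond}(D)\operatorname{cond}(B)\le\kappa$, Sparsity Tuning is polynomial if
$$\tau+2>\frac{k-1}{4}\Big(\kappa-\frac1\kappa\Big)^2,$$
and PPAD-complete if the opposite strict inequality holds.

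The third contribution concerns small ranks, which are the usual setting for DLRA. Fix $B$ and $\tau$, and let $k$ and a full column rank dictionary be part of the input. Then Sparsity Tuning is polynomial if $B$ has orthogonal columns, and PPAD-complete otherwise (Theorem 2).

### 1.3 Structure

Section 2 recalls the results used and the related work. Section 3 studies existence and gives the algorithm. Section 4 presents the lower bounds. The proofs are collected in the appendix.

### 1.4 Notations

The $i$-th column of $X$ is $X_i$, and $|v|_{(l)}$ is the $l$-th largest magnitude in a vector $v$. We write $t_+=\max(t,0)$, and $S_\theta(v)=\operatorname{sign}(v)(|v|-\theta)_+$ entrywise. The ratio of the extreme singular values of $B$ is $\operatorname{cond}(B)$. The smallest number of linearly dependent columns of $D$ is $\operatorname{spark}(D)$, taken to be infinite if there are none. Throughout,
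$$a=k-1,\qquad b=\tau+2,\qquad M=D^TD,\qquad G=B^TB,\qquad C=D^TYB.$$
Thus $U(X)=C-MXG$ and $\kappa^*=(\sqrt{a+b}+\sqrt b)/\sqrt a$. When $D$ has full column rank, any matrix $C$ is obtained from $Y=DM^{-1}CG^{-1}B^T$, so instances may be specified through $C$.

## 2 Background

### 2.1 Fixed points and the class PPAD

PPAD is a class of search problems that always have a solution (Papadimitriou, 1994). Its complete problems include computing Nash equilibria, and they are believed to have no polynomial-time algorithm. A *linear circuit* is an acyclic circuit built from rational constants, sums, maxima and multiplications by rational constants. Four known facts are used.

**(F1)** Computing an exact fixed point of a linear circuit that maps a rational box into itself is in PPAD (Etessami and Yannakakis, 2010).

**(F2)** This problem is PPAD-hard for the box $[0,1]^2$ (Mehta, 2014, Theorem 14).

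**(F3)** In the Pure-Circuit problem, each variable is the output of exactly one gate. Values in $\{0,1,\bot\}$ must be assigned subject to the following rules.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

The interaction graph joins each input of a gate to each of its outputs. Pure-Circuit is PPAD-complete even if this graph has in-degrees and out-degrees at most two (Deligkas et al., 2022, Corollary 2.3).

**(F4)** Optimal values of rational linear programs have polynomial bit size (Schrijver, 1986). Hence a system of linear inequalities that is feasible up to a sufficiently small error $2^{-\mathrm{poly}}$ is exactly feasible. In particular, a point that a linear circuit moves by at most $2^{-\mathrm{poly}}$ yields an exact fixed point in polynomial time. One records which argument wins at each maximum and solves the resulting linear system.

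### 2.2 Problems closely related to Sparsity Tuning

Homotopy methods follow the LASSO solution as a single parameter varies (Osborne et al., 2000). The path can have exponentially many segments (Mairal and Yu, 2012). This limits path following, but bisection still reaches a given sparsity quickly. Sharma (2026) proves NP-completeness results for tuning the LASSO against a validation loss. Our criterion only counts atoms, and a solution is guaranteed to exist.

Setting the threshold of an iterative method from an order statistic is an established idea (Maleki, 2009; Zeng et al., 2013; Wang et al., 2014). These works prove sparse recovery under coherence or isometry assumptions. Feng and Selesnick (2025) use a median-based threshold and show that its fixed points are LASSO solutions. The algorithm of Section 3 belongs to this family. It averages $\tau+2$ order statistics, which gives the optimal constant for our problem.

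Trade-offs between conditioning and sparsity are also known for matching the best $k$-sparse residual. Liu and Barber (2020) study them for thresholding operators, and Lin et al. (2026) prove a lower bound under a Small-Set Expansion hypothesis. Sparsity Tuning makes no comparison with the best sparse residual, so those bounds do not apply. I am not aware of an earlier complexity result for it.

## 3 Sparsity Tuning below the threshold

### 3.1 Properties of Sparsity Tuning

Let $\eta>0$ and $V=X+\eta U(X)$. Condition (2) is equivalent to $X_i=S_{\eta\lambda_i}(V_i)$ for all $i$. An atom is then selected when $|V_{ji}|>\eta\lambda_i$, and tight when $|V_{ji}|\ge\eta\lambda_i$. A solution of (1) is therefore tuned if and only if
$$|V_i|_{(a+b)}\le\eta\lambda_i\le|V_i|_{(a+1)}\qquad\text{for all }i. \tag{3}$$
This suggests the operator
$$T(v)=S_{\theta(v)}(v),\qquad \theta(v)=\frac1b\sum_{l=a+1}^{a+b}|v|_{(l)},$$
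whose output has at most $k+\tau$ nonzeros. Apply it columnwise and set
$$\Phi_\eta(X)=T\big(X+\eta U(X)\big).$$
By (3), every fixed point of $\Phi_\eta$ gives a tuned pair, with $\lambda_i=\theta(V_i)/\eta$.

**Proposition 1.** *Suppose that $\operatorname{spark}(D)>k+\tau$. Then $\Phi_1$ has a fixed point, and computing one reduces in polynomial time to a problem in PPAD.*

**Proposition 2.** *Suppose that $D$ has full column rank.*

1. *Fix $D,B,\eta$. For $Y$ outside a finite union of hyperplanes, every fixed point of $\Phi_\eta$ gives a strictly tuned pair.*
2. *From $(Y,D,B)$ one can compute in polynomial time data $Y'$ that admit a strictly tuned pair. Any tuned pair for $Y'$ yields a tuned pair for $Y$ in polynomial time.*

So for such dictionaries, the exit condition of AO-DLRA can be met for almost all data. Moreover, any hardness result for tuned pairs transfers to strictly tuned pairs, on instances promised to have one.

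### 3.2 A first order strategy

**Lemma 1.** *The operator $T$ is $\sqrt{1+a/b}$-Lipschitz in the Euclidean norm.*

A gradient step that contracts by more than this factor makes $\Phi_\eta$ a contraction. Only restricted eigenvalues matter, so the next result also covers overcomplete dictionaries.

**Proposition 3.** *Let $k\ge2$ and $0<L_-\le L_+$, with $L_+/L_-<(\kappa^*)^2$. Suppose that*
$$L_-\|\Delta\|_F^2\le\|D\Delta B^T\|_F^2\le L_+\|\Delta\|_F^2$$
*for all $\Delta$ with at most $4(k+\tau+1)$ nonzeros per column. Set $\eta=2/(L_-+L_+)$. Then, for every $Y$, the map $\Phi_\eta$ has a unique fixed point. Its iterates from $X=0$ converge to that point with linear rate*
$$\sqrt{\frac{k+\tau+1}{\tau+2}}\cdot\frac{L_+-L_-}{L_++L_-}<1.$$

One iteration costs a gradient evaluation and a sort of each column. No outer loop on $\lambda$ is needed.

## 4 Lower bounds for Sparsity Tuning

### 4.1 The threshold is sharp, even for an orthogonal dictionary

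**Theorem 1.** *Fix $k\ge2$, $\tau\ge0$ and $\kappa\ge1$. Consider instances where $D$ has full column rank and $\operatorname{cond}(D)\operatorname{cond}(B)\le\kappa$.*

1. *If $\kappa<\kappa^*(k,\tau)$, Sparsity Tuning is solvable in polynomial time. For each $D,B$, the output is strictly tuned for all $Y$ outside a finite union of hyperplanes.*
2. *If $\kappa>\kappa^*(k,\tau)$, Sparsity Tuning is PPAD-complete, even for $D=I$. With $D=I$, finding a strictly tuned pair is also PPAD-hard when one is promised to exist.*

For $\tau=0$, the threshold is $\sqrt3+\sqrt2$ at $k=2$, and it tends to $1$ as $k$ grows.

Let us explain where the constant comes from. In each column, $a$ atoms can be selected with a large margin, while the next $b$ atoms determine the parameter through (3). A row of $X$ can thus *read* the parameters of the columns where it is selected. Through $B$, it can then *write* the parameters of other columns. In the construction, each row writes $b/a$ times as many columns as it reads. Transmitting a signal in this way with gain one costs a condition number $\kappa^*$. Any larger condition number allows a gain $g>1$, and this suffices to simulate circuits.

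To make this precise, call *network* a loopless directed multigraph in which every node has two incoming and two outgoing arcs, and every arc $e$ has a rational offset $\beta_e\in[0,1]$. Given arc values $z$, let $\bar z_u$ be the mean of the two values entering node $u$.

**Lemma 2.** *For every rational $g\in(1,2]$, there is $\varepsilon>0$ for which the following problem is PPAD-hard: given a network, find $z$ such that*
$$\big|z_e-(\beta_e-g\bar z_u)_+\big|\le\varepsilon\qquad\text{for every node }u\text{ and every arc }e\text{ leaving }u. \tag{4}$$

The main difficulty in simulating (4) is that (3) allows a whole interval of parameters. A tuned pair could use this freedom to avoid solving the network. The proof makes every $b$-subset of a pool of rows write together. Disagreements within pools then contract, even though the signal is amplified.

### 4.2 Rank two is already hard

If $r$, $k$ and $\tau$ are all fixed, one can enumerate the selected and tight atoms with their signs, and solve a linear program for each choice. Hardness therefore requires one of them to grow. Theorem 1 lets $r$ grow, and the next result lets $k$ grow.

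**Theorem 2.** *Fix $\tau\ge0$ and a rational matrix $B$ of full column rank. Let the input be $k$, $Y$ and a dictionary $D$ of full column rank.*

1. *If the columns of $B$ are orthogonal, Sparsity Tuning is solvable in polynomial time.*
2. *Otherwise it is PPAD-complete. Finding a strictly tuned pair is also PPAD-hard when one is promised to exist.*

The proof follows Mehta (2014) in evaluating a circuit by an optimization problem with two parameters. She uses a linear program. Here the circuit is stored in the Gram matrix of the dictionary, and its inputs are the $\ell_1$ norms of two columns of $X$. This construction uses unnormalized atoms and exponentially small Gram entries, of polynomial bit size.

## 5 Conclusions and open questions

Unless all of PPAD is solvable in polynomial time, no homotopy method or other algorithm can always complete the tuning step of AO-DLRA in polynomial time. Under the same assumption, the constant $\kappa^*(k,\tau)$ reached by the iteration $\Phi_\eta$ cannot be improved.

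Several questions remain. First, the case $\kappa=\kappa^*$ is not decided here. Second, the construction for Theorem 1 uses both signs, so the threshold for the nonnegative Block LASSO may differ. Finally, these are worst-case results. The synthetic DLRA experiments of Cohen (2021) use $k=8$, $\tau=20$ and $\operatorname{cond}(B)=200$, whereas $\kappa^*(8,20)\approx3.81$. Explaining why tuning works on such random instances requires assumptions beyond conditioning.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\Pi$ clip each entry to $[-H,H]$. Sorting can be done with maxima and minima, so $\Pi\circ\Phi_1$ is a linear circuit of polynomial size. It maps a box into itself. By Brouwer's theorem it has a fixed point $X$, and (F1) applies.

Set $\lambda_i=\theta(X_i+U_i)$. The equations $X_i=\Pi(S_{\lambda_i}(X_i+U_i))$ are the optimality conditions for (1) restricted to the box. Comparing $X$ with the zero matrix gives $\|DXB^T\|_F\le2\|Y\|_F$.

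The columns of $X$ are $(k+\tau)$-sparse. By determinant bounds, the smallest singular values of $B$ and of any $k+\tau$ columns of $D$ are at least $2^{-\mathrm{poly}}$. Hence $\|X\|_F\le2^{\mathrm{poly}}$, independently of $H$. Take $H$ above this bound. Then clipping is inactive, and $X=\Phi_1(X)$. ∎

### A.2 Proof of Proposition 2

*Part 1.* Let $X=T(V)$ be a fixed point with $\|X_i\|_0<k$ for some $i$. Then $\theta(V_i)\ge|V_i|_{(a+1)}$, so the $b\ge2$ averaged magnitudes are equal. Thus $V$ lies on a hyperplane $V_{ji}=\pm V_{j'i}$ with $j\ne j'$. Moreover,
$$C=M\,T(V)\,G+\big(V-T(V)\big)/\eta .$$
At each $V$, the right-hand side agrees with one of finitely many linear maps of $\mathbb R^{d\times r}$ into itself. The image of a hyperplane under such a map lies in a hyperplane. So $C$ lies in one of finitely many hyperplanes. The same holds for $Y$, because $Y\mapsto C$ is linear and onto.

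*Part 2.* For $\eta=1$, these hyperplanes can be chosen with rational normals of polynomial bit size. Form $C'$ by adding $t,t^2,\dots,t^{dr}$ to the entries of $C$. The inner product of $C'$ with any of the normals is a nonzero polynomial in $t$, with coefficients of polynomial bit size. It therefore has no root in $(0,2^{-\mathrm{poly}}]$. For $t$ in this interval, Proposition 1 and part 1 give a strictly tuned pair for $C'$.

Now take any tuned pair for $C'$. For each tight entry, record a sign $\sigma_{ji}$ with $\sigma_{ji}U_{ji}=\lambda_i$ and $\sigma_{ji}X_{ji}\ge0$. Consider the linear system in $(\lambda,X)$ consisting of these conditions, the bounds $|U_{ji}|\le\lambda_i$, and the equations $X_{ji}=0$ for the zero entries of the given pair. Write this system with $C$ in place of $C'$. Every solution is a tuned pair for $C$, and the given pair violates the system by at most $t$. For small enough $t=2^{-\mathrm{poly}}$, (F4) concludes. ∎

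### A.3 Proof of Lemma 1

The map $T$ is continuous and piecewise linear, so it suffices to bound the operator norm of each piece. Up to coordinate signs, a piece has the following form. There are disjoint index sets $A$ and $W$ of sizes $a$ and $b$. With $\mu$ the mean of $v_W$, the output is $v_j-\mu$ on $A$ and on a subset of $W$, and zero elsewhere.

By the Cauchy–Schwarz inequality,
$$\|v_A-\mu\mathbf 1\|^2\le\big(\|v_A\|+\sqrt a\,|\mu|\big)^2\le(1+a/b)\big(\|v_A\|^2+b\mu^2\big).$$
Also, $\|v_W-\mu\mathbf 1\|^2=\|v_W\|^2-b\mu^2$. The sum of these two terms is at most $(1+a/b)\|v\|^2$. ∎

### A.4 Proof of Proposition 3

The map $\Phi_\eta$ takes its values in the closed set of matrices with $(k+\tau)$-sparse columns. Let $X,X'$ belong to this set, let $V,V'$ be their gradient steps, and put $\Delta=X-X'$.

Let $\Omega$ consist, in each column, of the supports of $X$ and $X'$ and the positions of the $a+b$ largest magnitudes of $V$ and of $V'$. Zeroing $V$ and $V'$ outside $\Omega$ does not change their images under $T$. By Lemma 1,
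$$\|\Phi_\eta(X)-\Phi_\eta(X')\|_F\le\sqrt{1+a/b}\;\|(\Delta-\eta M\Delta G)_\Omega\|_F .$$
On matrices supported in $\Omega$, the operator $\Delta\mapsto(M\Delta G)_\Omega$ is symmetric with spectrum in $[L_-,L_+]$. The last norm is therefore at most $\frac{L_+-L_-}{L_++L_-}\|\Delta\|_F$. The resulting factor is below one exactly when
$$\frac{L_+}{L_-}<\frac{\sqrt{a+b}+\sqrt b}{\sqrt{a+b}-\sqrt b}=(\kappa^*)^2 .$$
Banach's fixed point theorem concludes. ∎

### A.5 Proof of Lemma 2

We reduce from (F3). As in the threshold games of Papadimitriou and Peng (2021), each variable compares a sum of inputs with a fixed level. The comparison is made here by a chain of weak amplifiers.

Let $\varphi(z)=(1-gz)_+$ and $z^*=1/(1+g)\ge1/3$. Separating the cases $z\ge1/g$ and $z<1/g$ shows that $\varphi(\varphi(z))$ equals $z^*+g^2(z-z^*)$ clipped to $[0,1]$. Choose $h$ with $g^{2h}\ge16$. Then the iterate $\varphi^{2h}$ equals $1$ for $z\ge z^*+1/16$, and $0$ for $z\le z^*-1/16$. For $\varphi^{2h+1}$, these two values are exchanged. Set $\varepsilon=2^{-2h-2}/100$.

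**The network.** Give each variable $v$ a length $n_v$ and a level $t_v$.

- For the output of a NOT or NOR gate, $n_v=2h$ and $t_v=1/2$.
- For the two outputs of a PURIFY gate, $n_v=2h+1$, with levels $1/3$ and $2/3$ respectively.

Create nodes $v_0,\dots,v_{n_v}$, with two parallel arcs from each node to the next. For each edge $u\to v$ of the interaction graph, add an arc from the last node of $u$ to $v_0$. The arcs leaving $v_0$ have offset $z^*+gt_v/2\le1$. All other arcs so far have offset $1$.

The number of outgoing arcs missing at last nodes equals the number of incoming arcs missing at first nodes. Pair them by arcs of offset $0$. This creates no loop.

**Decoding.** Let $z$ satisfy (4). All values are at least $-\varepsilon$, so arcs of offset $0$ have $|z_e|\le3\varepsilon$. Let $x_v\ge0$ be the value of $\varphi(\bar z)$ at the last node of $v$, and let $s_v=2\bar z_{v_0}$. Then $s_v$ is within $4\varepsilon$ of the sum of the $x_u$ over the inputs $u$ of the gate of $v$. Since $\varphi$ is $2$-Lipschitz,
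$$\Big|x_v-\varphi^{n_v}\Big(\big(z^*+\tfrac g2(t_v-s_v)\big)_+\Big)\Big|\le2^{n_v+1}\varepsilon\le\frac1{100}.$$
Assign $0$ to $v$ if $x_v\le1/100$, assign $1$ if $x_v\ge99/100$, and assign $\bot$ otherwise.

Whenever $|s_v-t_v|\ge1/8$, the variable $v$ receives a bit. For NOT and NOR, this bit is $1$ exactly when $s_v<t_v$. For PURIFY, it is $1$ exactly when $s_v>t_v$.

If all inputs are $0$, then $s_v\le1/6$. If some input is $1$, then $s_v\ge5/6$. In both cases the output is correct. Finally, the value $x_u$ of a PURIFY input is at distance at least $1/6$ from one of the two levels. Since $1/6-4\varepsilon\ge1/8$, the corresponding output is a bit. ∎

### A.6 Proof of Theorem 1

*Part 1.* Fix $\kappa'\in(\kappa,\kappa^*)$. Compute rational bounds $L_\pm$ on the extreme eigenvalues of $M\otimes G$, with $L_+/L_-\le\kappa'^2$. The rate in Proposition 3 is then at most a constant below one. Polynomially many iterations reach the accuracy required by (F4), and each iteration adds polynomially many bits. This gives an exact fixed point. Since $\eta$ does not depend on $Y$, Proposition 2 gives the claim on strict tuning.

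*Part 2.* By Propositions 1 and 2, it suffices to reduce the problem of Lemma 2 to Sparsity Tuning with $D=I$ and $\operatorname{cond}(B)\le\kappa$.

**Constants.** For $\alpha>0$, consider
$$B_0=\begin{pmatrix}\alpha&-\alpha g\sqrt{b/a}\\0&1\end{pmatrix}.$$
Its condition number $\kappa_0$ satisfies $\kappa_0+1/\kappa_0=\|B_0\|_F^2/\det B_0$. At $g=1$ and $\alpha=\sqrt{a/(a+b)}$, this ratio is $2\sqrt{(a+b)/a}$, so $\kappa_0=\kappa^*$. Put $c_0=\binom{2b-1}{b}^{-1}$. By continuity, there are rationals $g\in(1,2]$ and $\alpha\in(0,1)$ such that
$$\operatorname{cond}(B_0)<\kappa,\qquad g(1-c_0)<1. \tag{5}$$
Let $\varepsilon$ be given by Lemma 2 for this $g$. Two constant integers $\ell\ge5$ and $R\ge2(a+b)$ will be chosen below, in that order. The constants hidden in $O(\cdot)$ depend only on $k,\tau,\kappa,g,\alpha$.

**Rows and columns.** Each node $u$ of the network receives a pool $P_u$ of $R$ *relay rows*. Each arc $e=(u\to u')$ receives one column $c=(e,W,A,\sigma)$ for every choice of
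$$W\subset P_u\text{ with }|W|=b,\qquad A\subset P_{u'}\text{ with }|A|=a,\qquad\sigma\in\{\pm1\}^{W\cup A}.$$
The rows of $W$ *write* $c$, and the rows of $A$ *read* $c$. In both cases we say that the row *meets* $c$. Each column also receives $a+b$ private *floor rows*. The dimensions $d$ and $r$ are linear in the size of the network.

Let $\nu=\frac2R\binom Ra\binom Rb2^{a+b}$, so that $\nu\ge R$. Every relay row reads $a\nu$ columns and writes $b\nu$ columns. Among the columns met by one relay row, a fraction at most $(a+b)/R$ is met by any other given relay row.

**The matrix $B$.** For a relay row $j$, let $p_j\in\mathbb R^r$ equal $\sigma_j$ on the columns that $j$ reads, and zero elsewhere. Define $w_j$ in the same way on the columns that $j$ writes.

All these vectors are mutually orthogonal. Indeed, $p_j$ and $w_j$ have disjoint supports. For vectors of distinct rows $j$ and $j'$, flipping $\sigma_j$ pairs the terms of the inner product with opposite signs. Set
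$$B=I+\frac1{a\nu}\sum_jp_j\big((\alpha-1)p_j-\alpha g\,w_j\big)^T .$$
This rational matrix acts as $B_0$ in the normalized basis of each plane $\operatorname{span}(p_j,w_j)$. It acts as the identity on the orthogonal complement of these planes. The second row of $B_0$ has norm one, so $1$ lies between the singular values of $B_0$. Hence $\operatorname{cond}(B)<\kappa$ and $G\succeq\kappa^{-2}I$. Moreover,
$$N:=G-I=\frac1{a\nu}\sum_j\Big[\alpha^2(p_j-gw_j)(p_j-gw_j)^T-p_jp_j^T\Big]. \tag{6}$$
Only $a+b$ terms contribute to a given column of $N$. Each column of $N$ therefore has norm $O(\nu^{-1/2})$.

**The data.** For $c=(e,W,A,\sigma)$, set
$$C_{jc}=\begin{cases}\sigma_j(\ell+2)&j\in A,\\ \sigma_j(\ell+\beta_e-2g)&j\in W,\\ \ell&j\text{ is a floor row of }c,\\0&\text{otherwise.}\end{cases}$$

Let $(\lambda,X)$ be any tuned pair. Take $\eta=1$, so that $V=C-XN$, and put $z_c=\lambda_c-\ell$. If $x$ is row $j$ of $X$, then (2) gives
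$$\kappa^{-2}\|x\|^2\le x^TGx=\sum_c\big(C_{jc}x_c-\lambda_c|x_c|\big). \tag{7}$$
Below, $\delta=K\ell/\sqrt R$, where $K=O(1)$ is large enough to cover the errors in Steps 1 and 3. We will take $R$ so large that $\delta<1/6$.

**Step 1: floor rows.** For a floor row, (7) gives $\|x\|\le\kappa^2\ell$. Its entries in $V$ are thus within $O(\ell\nu^{-1/2})\le\delta$ of its entries in $C$. Each column has $a+b$ floor rows, so (3) gives $z_c\ge-\delta$.

**Step 2: supports and signs of relay rows.** Let $x$ be relay row $j$. Since $|C_{jc}|\le\ell+2$ and $\lambda_c\ge\ell-1$, the right-hand side of (7) is at most $3\sqrt{(a+b)\nu}\,\|x\|$. Hence $\|x\|=O(\sqrt\nu)$. It follows that $\|Nx\|_\infty\le K_0$, for a constant $K_0$ independent of $\ell$ and $R$.

Fix $\ell\ge K_0+5$. If $j$ does not meet $c$, then $|V_{jc}|\le K_0<\lambda_c$, so $x_c=0$. If $j$ meets $c$, then $\sigma_jV_{jc}\ge\ell-4-K_0>0$. Writing $v_{jc}=|V_{jc}|-\ell$, we obtain in that case
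$$\sigma_jx_c=(v_{jc}-z_c)_+ . \tag{8}$$

**Step 3: the response of a relay row.** Define
$$s_j=\frac{\langle x,p_j\rangle}{a\nu},\qquad\rho_j=\frac{\alpha^2\langle x,p_j-gw_j\rangle}{a\nu},\qquad\mu_j=\frac1{a\nu}\sum_{c\text{ read by }j}z_c .$$
By (8), both $\langle x,p_j\rangle$ and $\langle x,w_j\rangle$ are nonnegative. Hence $s_j\ge0$ and $\rho_j\le s_j$.

For $j'\neq j$, the support of $x$ contains $O(\nu/R)$ columns met by $j'$. By the Cauchy–Schwarz inequality, $\langle x,p_{j'}\rangle$ and $\langle x,w_{j'}\rangle$ are $O(\nu/\sqrt R)$. Each column is met by $a+b$ relay rows. So the terms $j'\ne j$ of (6) contribute at most $O(R^{-1/2})\le\delta$ in total to each entry of $Nx$. Keeping the term $j$ gives
$$\begin{aligned}|v_{jc}-(2+s_j-\rho_j)|&\le\delta&&\text{if }j\text{ reads }c,\\ |v_{jc}-\beta_e-g(\rho_j-2)|&\le\delta&&\text{if }j\text{ writes }c.\end{aligned}\tag{9}$$

Averaging (8) over the columns read by $j$ gives $s_j\le(2+s_j-\rho_j+2\delta)_+$. If $s_j>0$, this implies $\rho_j\le2+2\delta$. If $s_j=0$, then $\rho_j\le0$. By (9), all writers therefore have $v_{jc}\le1+5\delta$, while all readers have $v_{jc}\ge2-\delta$. The other entries of $V$ have magnitude at most $\ell+\delta$.

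Since $\delta<1/6$, the $a$ readers carry the $a$ largest magnitudes of each column. By (3), $z_c\le1+5\delta<2-\delta$. The positive part in (8) can thus be dropped for readers. Averaging again gives $|\rho_j-(2-\mu_j)|\le\delta$, and (9) becomes
$$|v_{jc}-(\beta_e-g\mu_j)|\le3\delta\qquad\text{if }j\text{ writes }c.$$

Put $y_{ej}=(\beta_e-g\mu_j)_+$. Among the rows that do not read $c$, the largest magnitude in column $c$ of $V$ is at most $\ell+\max_{j\in W}y_{ej}+3\delta$. There are $b$ writers and at least $b$ floor rows, so the $b$-th largest is at least $\ell+\min_{j\in W}y_{ej}-3\delta$. By (3),
$$\min_{j\in W}y_{ej}-3\delta\le z_c\le\max_{j\in W}y_{ej}+3\delta. \tag{10}$$

**Step 4: the rows of a pool agree.** Let $\Delta$ be the largest difference $|\mu_j-\mu_{j'}|$ between two rows of the same pool. Fix an arc $e$ leaving $u$, and draw a $b$-subset $W\subset P_u$ uniformly.

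For any real $t$, every set of $2b-1$ rows of $P_u$ contains $b$ rows whose values $y_{ej}$ are either all at most $t$ or all greater than $t$. We may draw $W$ inside a uniform $(2b-1)$-subset. Hence $W$ has values on both sides of $t$ with probability at most $1-c_0$. The values $y_{ej}$ lie in an interval of length $g\Delta$, so
$$\mathbb E\Big[\max_{j\in W}y_{ej}-\min_{j\in W}y_{ej}\Big]=\int\Pr\Big[\min_{j\in W}y_{ej}\le t<\max_{j\in W}y_{ej}\Big]\,dt\le(1-c_0)\,g\Delta .$$

Now fix a pool and a row $j'$ in it. Half of the columns read by $j'$ lie on each incoming arc. On each of these arcs, their set $W$ is uniformly distributed, whichever row $j'$ was chosen. Averaging (10) therefore places $\mu_{j'}$ in an interval that depends only on the pool. Its length is at most $(1-c_0)g\Delta+6\delta$. By (5),
$$\Delta\le\frac{6\delta}{1-g(1-c_0)}=O(\delta).$$

**Step 5: decoding.** Let $z_e$ be the mean of $z_c$ over the columns of arc $e$. The mean of $\mu_j$ over $P_u$ is then $\bar z_u$, so $|\mu_j-\bar z_u|\le\Delta$ for $j\in P_u$. By (10), for every arc $e$ leaving $u$,
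$$\big|z_e-(\beta_e-g\bar z_u)_+\big|\le g\Delta+3\delta=O(\ell/\sqrt R).$$
For a large enough constant $R$, this is at most $\varepsilon$. Every tuned pair thus gives a solution of (4). ∎

### A.7 Proof of Theorem 2

*Part 1.* Since $G$ is diagonal, the columns decouple and we may assume $r=1$. The solution $x(\lambda)$ is unique and continuous in $\lambda$. It is computable in polynomial time (Kozlov et al., 1980).

If $\|x(0)\|_0\le k+\tau$, then $\lambda=0$ is tuned, since all atoms are tight. Otherwise, bisect between $0$ and $\|C\|_\infty$, where $x=0$. This yields $\lambda',\lambda''$ at distance $2^{-\mathrm{poly}}$ such that
$$\|x(\lambda')\|_0>k+\tau\ge\|x(\lambda'')\|_0 .$$
By (2), the parameters with a given sign pattern form an interval. Its finite endpoints are values of linear programs. By (F4), the closures of the intervals containing $\lambda'$ and $\lambda''$ must meet. At their common endpoint, continuity gives at most $k+\tau$ nonzeros and more than $k+\tau$ tight atoms.

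*Part 2.* Assume $G_{12}\neq0$. By Propositions 1 and 2, it suffices to reduce (F2) to Sparsity Tuning.

**The circuit.** After shifting and clipping, we seek a fixed point of a linear circuit $f:\mathbb R^2\to[1,2]^2$. Use $\max(p,q)=p+(q-p)_+$ to compute each $f_i(s)-1$ by its own sequence of $n_0$ gates. Each gate is the positive part of an affine function of $s$ and of earlier gates, and the last gate has value $f_i(s)-1$.

Set $k=n_0+2$. Append to sequence $i$ a group of $k+\tau+1$ identical *test gates*. Each computes the positive part of $s_i-1$ minus the last gate, that is, $(s_i-f_i(s))_+$.

Let $y$ collect the two inputs and all gate values. The gate equations read $y_\gamma=(c_\gamma+(Wy)_\gamma)_+$, where the rows of $W$ indexed by inputs are zero. Assign depth $h=0$ to the inputs, depths $1,\dots,n_0$ along each sequence, and depth $n_0+1$ to the test gates. Then $W_{\gamma\gamma'}\neq0$ implies $h(\gamma')<h(\gamma)$. Let $\Lambda\ge12$ bound all $|c_\gamma|$ and the absolute row and column sums of $W$.

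A small rational $\varepsilon$ is chosen last. We write $o$ for any quantity of magnitude at most $2^{\mathrm{poly}}\varepsilon$, where the polynomial is in the size of $f$ only.

**The instance.** For $i=1,2$, let $J_i$ contain one *slack atom* and one atom per gate of sequence $i$, test gates included. For $x\in\mathbb R^{J_1\cup J_2}$, put $s_i=\sum_{j\in J_i}x_j$. Let $\omega=Lx$ be obtained from $x$ by replacing the two slack coordinates with $s_1$ and $s_2$. Define
$$E_{\gamma\gamma'}=\varepsilon^{h(\gamma)-h(\gamma')}W_{\gamma\gamma'},\qquad\Sigma=E+E^T,$$
$$q(x)=\tfrac12\omega^T(I-\Sigma)\omega-(\ell+2)(s_1+s_2)-\sum_{\text{gates }\gamma}\varepsilon^{h(\gamma)}c_\gamma x_\gamma=:\tfrac12x^TQx-\langle u,x\rangle .$$
Here $\ell$ is a positive integer depending only on $B$, chosen below.

For $j\in J_i$ and $j'\in J_{i'}$, set $M_{jj'}=Q_{jj'}/G_{ii'}$ and $C_{ji}=u_j$. The other entries of these rows of $C$ are zero. For every $i\le r$, add $k+\tau+1$ *floor atoms*. Each has norm one and is orthogonal to all other atoms. Its row of $C$ equals $\ell$ in column $i$ and zero elsewhere.

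The matrix $L^TL$ is block diagonal, with entries at most $2$ and smallest eigenvalue at least $1/\mathrm{poly}$. Also, $\|\Sigma\|=o$. For small $\varepsilon$, it follows that $M$ is positive definite, $|Q_{jj'}|\le3$ and $u\ge0$.

A rational $D$ with $D^TD=M$ can be computed in polynomial time. Indeed, Gaussian elimination writes $M$ as a sum of rational terms $t\,vv^T$ with $t>0$. Each $t=t_1/t_2=t_1t_2/t_2^2$ is a sum of polynomially many rational squares, by the binary expansion of the integer $t_1t_2$.

Let $(\lambda,X)$ be a tuned pair, and put $z_i=\lambda_i-\ell$.

**Step 1: floor atoms.** The row $x$ of a floor atom of column $i$ satisfies $x^TGx\le\ell x_i$, by (2). One of these $k+\tau+1$ rows has $x_i=0$, and hence $x=0$. Then (2) gives $z_i\ge0$, for every $i$. By uniqueness of the solution, all floor rows of $X$ vanish. A floor atom is tight in column $i$ only if $z_i=0$.

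**Step 2: the form of $X$.** Let $x$ minimize $q(x)+\lambda_1s_1+\lambda_2s_2$ over $x\ge0$. Comparing with zero gives $\frac14\|\omega\|^2\le3\|\omega\|$. Thus $\|\omega\|\le12$ and $\|x\|_1=s_1+s_2\le17$.

Let $\tilde X_{ji}=x_j$ for $j\in J_i$, with zeros elsewhere. The entries of $M\tilde XG$ are bounded by a constant depending only on $G$. Choose $\ell$ strictly larger than this constant.

For $j\in J_i$, we have $U(\tilde X)_{ji}=u_j-(Qx)_j$. This lies in $(-\ell,\lambda_i]$, and it equals $\lambda_i$ if $x_j>0$. In the other columns, the entries of row $j$ of $U(\tilde X)$ have magnitude less than $\ell$. So $\tilde X$ satisfies (2), and $X=\tilde X$ by uniqueness. An atom of $J_i$ can be tight only in column $i$.

The set $J_i$ has only $n_0+1<k$ atoms other than test gates. Consequently,
$$\text{for }i=1,2,\quad\text{either }z_i=0\text{ or a test gate of }J_i\text{ is tight.} \tag{11}$$

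**Step 3: the gate equations.** Put
$$\zeta_i=2-s_i+(\Sigma\omega)_{s_i},\qquad\pi_\gamma=\varepsilon^{h(\gamma)}c_\gamma+(\Sigma\omega)_\gamma .$$
In column $i$, the entry of $U$ is $\ell+\zeta_i$ for the slack atom of $J_i$, and $\ell+\zeta_i+\pi_\gamma-x_\gamma$ for a gate $\gamma\in J_i$. Hence $\zeta_i\le z_i$, with equality if the slack coordinate is positive. Moreover,
$$x_\gamma=\big(\pi_\gamma-(z_i-\zeta_i)\big)_+,\qquad\text{and }\gamma\text{ is tight only if }\pi_\gamma\ge0. \tag{12}$$

Now define $y_\gamma=\varepsilon^{-h(\gamma)}\omega_\gamma$, for inputs and gates alike. For a gate $\gamma$,
$$\varepsilon^{-h(\gamma)}\pi_\gamma=c_\gamma+(Wy)_\gamma+\sum_{\gamma'}\varepsilon^{2(h(\gamma')-h(\gamma))}W_{\gamma'\gamma}\,y_{\gamma'} . \tag{13}$$
The last sum has magnitude at most $\Lambda\varepsilon^2\|y\|_\infty$. Induction on the depth, using (12) and $s_i\le12$, gives
$$\|y\|_\infty\le(2\Lambda)^{n_0+2}\big(1+\varepsilon^2\|y\|_\infty\big).$$
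For small $\varepsilon$, this implies $\|y\|_\infty\le2(2\Lambda)^{n_0+2}$. Therefore the last sum in (13) is $o$, every gate has $x_\gamma=o$, and $\zeta_i=2-s_i+o$.

Suppose that the slack coordinate of $J_i$ is zero. Then $s_i=o$, so $z_i\ge\zeta_i>0$. By (13), the test gates of $J_i$ have $\varepsilon^{-h(\gamma)}\pi_\gamma\le s_i-1<0$, so none is tight. This contradicts (11).

Hence $z_i=\zeta_i$ for $i=1,2$, and (12) becomes $y_\gamma=(c_\gamma+(Wy)_\gamma+o)_+$. By induction on the depth, each gate is within $o$ of its exact value on input $s$. The test gates of $J_i$ share a common value $\pi_\gamma=\pi^{(i)}$, and
$$\varepsilon^{-n_0-1}\pi^{(i)}=s_i-f_i(s)+o .$$

**Step 4: decoding.** The $k+\tau+1$ test gates of $J_i$ cannot all be selected. So $\pi^{(i)}\le0$, which gives $s_i\le f_i(s)+o$.

If $\pi^{(i)}=0$, then $s_i=f_i(s)+o$. If $\pi^{(i)}<0$, then (11) forces $z_i=0$, so $s_i=2+o$. Since $f_i(s)\le2$, we again obtain $s_i=f_i(s)+o$.

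Thus $\|f(s)-s\|_\infty=o$. For a sufficiently small $\varepsilon=2^{-\mathrm{poly}}$, the instance has polynomial bit size, and (F4) turns $s$ into an exact fixed point of $f$. ∎
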